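# Review Periods and Throughput of Memoryless Discrete Review Policies in Multihop Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete review policy reads the queues of a network only at review instants, and fixes the schedule until the next one. Krishnan and Sharma let the review period grow logarithmically with the backlog. We determine how much faster it can grow under policies which, like theirs, keep no memory of earlier reviews and do not know the arrival rates. Stability means positive recurrence. Each flow has one source, a fixed route, and light-tailed i.i.d. arrivals of positive rate.

For constant channels, the answer is given by the fractional iterates $\exp_\theta$ of the exponential function. Suppose the period must be at least $\exp_\theta$ of the backlog, which for $\theta>0$ exceeds every polynomial. If $\theta<1/3$, every network has a throughput optimal policy. If $\theta>1/3$, some star network has none. More precisely, the fraction of the capacity region that can be guaranteed on all networks has supremum $1/k$ when $\frac{k-1}{2k-1}<\theta<\frac{k}{2k+1}$, and is zero when $\theta\ge 1/2$. If the channel is instead redrawn once per period, every sublinear period allows throughput optimality, but on a two-link network no linear period does.

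## I. Introduction and Literature Review

Scheduling in a multihop wireless network is usually driven by queue lengths. Backpressure [2] stabilizes the interior of the capacity region without knowing the arrival rates, but it collects the queue lengths and solves an optimization problem in every slot. Discrete review lowers this overhead by committing to a schedule for many slots at once. The Queue Weighted Discrete Review (QWDR) policy of Krishnan and Sharma [1] commits for $\max(1,\log(1+k_0x))$ slots when the total backlog is $x$. It keeps nothing from one review to the next. We ask how far the logarithm can be raised under this restriction, and how much throughput is lost beyond that point.

The discrete review policies of Harrison [3] and Maglaras [4] plan each period using the arrival rates. Without the rates, Çelik, Borst, Whiting and Modiano [5] obtain throughput optimality by holding a max-weight schedule for a time sublinear in the backlog. Adaptive variants [6] also hold schedules for long times, but read the queues in every slot. Batch policies, such as that of Armony and Bambos [7], serve in proportion to the observed backlog until it is cleared. Their periods are linear in the backlog, the fastest growth we know of in a throughput optimal policy of this kind.

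Talpur and Sarhangian [8] study how a fixed review period affects the optimal cost of a fluid model with known rates. Soprano-Loto et al. [9] show that the timing of decisions changes the stability region under random connectivity. We know of no earlier limit on the growth of the period that applies to all memoryless policies.

Our contributions are the following. The first three concern constant channels, in the model of Section II.

- We give a throughput optimal policy, with finite mean delay, for every nondecreasing superlinear review rule that is eventually below $\exp_\theta$ for some $\theta<1/3$. Here $\exp_{1/3}$ composed with itself three times is $e^x-1$.
- We show that $1/3$ cannot be improved. If $\theta>k/(2k+1)$, no memoryless policy guarantees more than $1/(k+1)$ of the capacity region on all networks. The examples are single-hop stars with Poisson arrivals, and the policy may be randomized.
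- We match this bound at every step. If $\theta<k/(2k+1)$, every fraction below $1/k$ is achievable on every network. If the criterion is a finite stationary mean backlog at reviews, the steps move to $\theta=k/(k+1)$.
- For the fading model of [1], in which a channel state lasts for a whole period, we show that a period of $\kappa$ times the backlog, $0<\kappa\le1$, can cost a fraction $\kappa/16$ of the capacity. Sublinear periods cost nothing.

Informally, the number $1/3$ arises as follows. Let $g(x)$ be the period at backlog $x$. A misleading burst of size $x$ has roughly exponentially small probability. It causes a wrong schedule, which leaves a backlog of order $g(x)$. That backlog says nothing reliable about the flows that were served well, so a second period can be lost. The third period has length about $g(g(g(x)))$, and this must be subexponential.

Three tools come from elsewhere. Fractional iterates are classical [10]. Passing information through the state of a controlled system is familiar in control theory [11]. The lower bound uses a change of measure, as is usual in learning problems [12].

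Section II gives the model. Section III describes two policies, and Section IV proves their stability. Section V proves the lower bound, Section VI treats fading, and Section VII concludes.

## II. System Model and Problem Formulation

There is a finite set $F$ of flows, each with one source and a fixed route. Let $Q_r^f$ be the number of packets of flow $f$ waiting for hop $r$, and let $\|Q\|=\sum_{f,r}Q_r^f$.

Until Section VI the channels are constant. The link rates and interference constraints then give a finite set $\mathcal S$ of nonnegative integer service vectors $S=(S_r^f)$. This set is closed under decreasing a coordinate, and every queue can be served. Let $\mu$ be the largest entry of any service vector. In each slot, $\min(Q_r^f,S_r^f)$ packets leave queue $(f,r)$. Forwarded packets and new arrivals join their queues at the end of the slot.

Arrivals are i.i.d. over slots and independent across flows. They have means $\lambda^f>0$ and a finite exponential moment. The capacity region $\Lambda$ consists of the $\lambda\ge0$ for which the vector with $(f,r)$ entry $\lambda^f$ lies in $\operatorname{conv}\mathcal S$. It is compact, convex and closed under decreasing a coordinate.

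### A. Policies and Stability

**Definition 1.** At a review instant, a *policy* observes the queue vector $q$ and draws a *plan*. A plan is a period $T\ge1$ together with a service vector for each of the next $T$ slots. Its distribution may depend on $q$ and on the network, but not on the arrival laws or on the past.

The queue vectors at review instants form a Markov chain. Throughout, $q$ is its current state, $x=\|q\|$, and $Q'$ is its next state.

**Definition 2.** A policy is *stable* if this chain has a stationary law $\pi$ with $\mathbb E_\pi T<\infty$. It is *throughput optimal* if it is stable whenever $\lambda\in\operatorname{int}\Lambda$.

Stability says that the slot-by-slot chain, which also records the progress of the current period, has a positive recurrent class. Positive recurrence of such a chain is the criterion of [1].

We use Foster's criterion [13] in the following form. Let $V,\varphi\ge0$, with $\mathbb E_qV(Q')<\infty$ for all $q$. Suppose that outside a finite set, $\varphi\ge1$ and $\mathbb E_qV(Q')\le V(q)-\varphi(q)$. Then that set is reached from every state, and there is a stationary law with $\mathbb E_\pi\varphi<\infty$.

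The positive constants $c,C$ may change from line to line. They, and the meaning of "large $x$" in proofs, may depend on the network, the arrival laws and fixed parameters.

### B. Measuring the Growth of the Period

Fix a continuous increasing bijection $h:(0,\infty)\to\mathbb R$ with
$$h(e^x-1)=h(x)+1 .$$
For example, map $[1,e-1]$ linearly onto $[0,1]$ and extend by this equation. We call $h(x)$ the *height* of $x$, and define
$$\exp_\theta(x)=h^{-1}(h(x)+\theta),\qquad \exp_\theta(0)=0 .$$
Then $\exp_\alpha\circ\exp_\beta=\exp_{\alpha+\beta}$. Since $\exp_{-1}(x)=\log(1+x)$, QWDR corresponds to $\theta=-1$. Linear periods correspond to $\theta=0$. Our results hold for every choice of $h$.

**Lemma 1.** For every $p>0$, $h(x^p)-h(x)\to0$ as $x\to\infty$.

*Proof.* The map $y\mapsto\log(1+y)$ is 1-Lipschitz and preserves differences of heights. After three applications of it, the images of $x^p$ and $x$ differ by $o(1)$. Keep applying it until the smaller image lies in $[1,e-1)$, and use the uniform continuity of $h$ on $[1,e]$. ∎

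Thus constant factors and fixed powers change a large height by $o(1)$. The height of a sum or product of two large numbers is the larger height plus $o(1)$. Also $h(e^x)=h(x)+1+o(1)$, and $\exp_\alpha(x)^p=o(\exp_\beta(x))$ when $\alpha<\beta$. We use these facts without further comment.

**Definition 3.** For $\gamma\ge0$, a policy is *$\gamma$-stable* if the chain at review instants has a stationary law with $\mathbb E_\pi\exp_\gamma(\|Q\|)<\infty$.

So $0$-stability means a finite stationary mean backlog at reviews. Definitions 2 and 3 are related as follows, for $\theta>0$.

- **(S1)** If $T\ge\exp_\theta(x)$, stability implies $\theta$-stability.
- **(S2)** Suppose $T$ is a function of $q$, with $T\le\exp_\theta(x)$ for large $x$. Then $\gamma$-stability for some $\gamma>\theta$ implies stability and finite mean delay.

For (S2), note that $T^2+x^2\le\exp_\gamma(x)$ for large $x$. The expected backlog summed over a period is at most $Tx+CT^2$. Hence the time-average backlog is finite, and Little's law applies.

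Our problem is to find $\rho^*(\theta)$. This is the supremum of the $\rho\in[0,1]$ such that every network has a policy with $T\ge\exp_\theta(x)$ that is stable for all arrivals with $\lambda\in\rho\Lambda$.

## III. Policies with Long Review Periods

### A. One Review Period

Choose $K\ge1$ so that the vector with $(f,r)$ entry $r$ lies in $K\operatorname{conv}\mathcal S$. If $0<\xi<1/K$ and $\sigma\in(1-K\xi)\Lambda$, the vector $(\sigma^f+r\xi)$ lies in $\operatorname{conv}\mathcal S$. To *run $\sigma$ with margin $\xi$* in a slot means to use an independent random service vector with this mean. All these draws are made at the review instant.

Consider a period of given length $T$ in which either slot $t$ runs a given $\sigma(t)$ with margin $\xi$, or all slots are idle. For each queue, let $Z(u)$ be its input minus its offered service over the last $u$ slots. The input means the arrivals if $r=1$, and the service offered to the previous hop if $r>1$. Considering the last slot, if any, in which offered service is unused gives
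$$Q'^f_r\le\max\Big\{q_r^f+Z(T),\ \mu+\max_{0\le u\le T}Z(u)\Big\}. \tag{1}$$
A source queue also satisfies $Q'^f_1\ge Z(u)$ for every $u$.

Define the *disturbance* $Y$ as the least $y\ge1$ such that, for all queues and all $u\le T$,
$$|Z(u)-\mathbb EZ(u)|\le\xi(u+y)/2 .$$

**Lemma 2.** Let $0<\beta<1$. Then $\mathbb E\exp_\beta(Y)=o(x)$ as $x\to\infty$, uniformly over such periods with $\xi\ge1/\log x$.

*Proof.* The increments of $Z$ are independent, with uniformly bounded exponential moments. Chernoff's bound, summed over $u$, gives $\mathbb P(Y>y)\le C\xi^{-2}e^{-c\xi^2y}$.

For large $x$ and $y\ge\log^6x$ we have $\xi^{-2}\le y^{1/3}$, so this is at most $e^{-\sqrt y}$. Also $\exp_\beta(y)\le e^{y^{1/4}}$ for large $y$. Hence $\mathbb E\exp_\beta(Y)\le\exp_\beta(\log^6x)+C$. The right side has height $h(x)-1+\beta+o(1)$, so it is $o(x)$. ∎

**Lemma 3.** Suppose slot $t$ runs $\sigma(t)$, where $\sigma(t)$ is nonincreasing in $t$, and suppose $\xi T\ge2x$. Put $\phi^f(v)=\sum_t(v-\sigma^f(t))^+$. Then
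$$\phi^f(\lambda^f-2\xi)-\xi Y\le Q'^f_1\le\phi^f(\lambda^f)+\xi Y+\mu , \tag{2}$$
and $Q'^f_r\le\xi Y+\mu$ for $r>1$.

*Proof.* For a source queue, $\mathbb EZ(u)$ is the sum of $\lambda^f-\sigma^f(t)-\xi$ over the last $u$ slots. Hence
$$Z(u)\le\phi^f(\lambda^f)-\xi u/2+\xi Y/2 .$$
For any other queue $\mathbb EZ(u)=-\xi u$, so the same bound holds without the first term. The upper bounds follow from (1) and $x\le\xi T/2$.

The slots with $\sigma^f(t)<\lambda^f-2\xi$ form a final segment of the period. Taking $u$ to be its length gives the lower bound. ∎

### B. Algorithm Description

The first policy uses a prescribed rule $g$. We assume that $g$ is nondecreasing, takes positive integer values, and satisfies $g(x)/x\to\infty$. Put
$$\xi(x)=\max\Big\{1/\log x,\ \sup_{y\ge x}2y/g(y)\Big\}.$$
This tends to zero. Fix $x_0\ge3$ with $K\xi(x_0)<1$. Call $q$ *balanced* if $x\ge x_0$ and $q_1^f\ge x/\log x$ for every $f$.

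> **Algorithm 1: Probe and Clear**
> 1. Set $T=g(x)$ and $\xi=\xi(x)$.
> 2. If $q$ is not balanced, idle for the whole period.
> 3. Otherwise, let $\sigma$ be the largest multiple of $(q_1^f)_{f\in F}$ in $(1-K\xi)\Lambda$. Run $\sigma$ with margin $\xi$ for the whole period.

An idle period leaves the source queues nearly proportional to $\lambda$, so the next period can clear them.

The second policy protects itself against several wrong estimates of $\lambda$. It stores these estimates in the order of magnitude of the backlog. Its parameters are an integer $k\ge1$ and positive numbers $\delta$, $\eta$ and $\rho'<1/k$.

A *profile* is a sequence $\sigma=(\sigma_0,\dots,\sigma_k)$ with
$$0=\sigma_0\le\sigma_1\le\dots\le\sigma_k,\qquad \sigma_i\in\eta\mathbb Z^F\cap i\rho'\Lambda .$$
There are finitely many pairs $(i,\sigma)$ with $0\le i\le k$. Number them bijectively by $\operatorname{code}(i,\sigma)\in\{0,\dots,J-1\}$.

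The *scale* of a backlog $x\ge1$ is the integer $n$ nearest to $\sqrt{\log_2x}$, and its *block* is $\lfloor n/J\rfloor$. For fixed $c,C$ and large $n$, every backlog between $c\,2^{n^2}$ and $C\,2^{n^2}$ has scale $n$. Define the strictly increasing maps
$$\psi_0(m)=m-1,\qquad \psi_i(m)=m+\lceil\exp_{i\delta}(m)\rceil\quad(1\le i\le k).$$

The plan $(m,\sigma)$ consists of windows $k,k-1,\dots,0$, in this order. Window $i$ runs $\sigma_i$ with margin $\xi=1/m$ for
$$L_i=2^{(J\psi_i(m)+\operatorname{code}(i,\sigma))^2}$$
slots. Its functions $\phi^f(v)=\sum_iL_i(v-\sigma_i^f)^+$ are increasing bijections of $[0,\infty)$. If $x$ has block $m$, then $h(x)=h(m)+1+o(1)$, and so
$$h(L_i)=h(x)+i\delta+o(1),\qquad h(T)=h(x)+k\delta+o(1), \tag{3}$$
uniformly in $\sigma$. Below, $\vee$ is the coordinatewise maximum.

> **Algorithm 2: Nested Windows**
> 1. Write the scale of $x$ as $Jm+\operatorname{code}(i^-,\sigma^-)$.
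> 2. Find $m^-\ge1$ with $\psi_{i^-}(m^-)=m$. If there is none, set $\sigma=0$ and go to step 6.
> 3. Using the functions of the plan $(m^-,\sigma^-)$, solve $\phi^f(\hat\lambda^f)=q_1^f$ for $\hat\lambda^f\ge0$, for each $f$.
> 4. Set $\sigma_0=0$. For $0\le j<k$, obtain $\sigma_{j+1}$ by rounding $(\hat\lambda\vee\sigma_j^-)+\eta\mathbf 1$ up to $\eta\mathbb Z^F$.
> 5. If $\sigma_j\notin j\rho'\Lambda$ for some $j$, take the largest such $j$ and reset $\sigma_1,\dots,\sigma_j$ to zero.
> 6. Use the plan $(m,\sigma)$.

The resulting $\sigma$ is always a profile. It depends only on $q$, since $(m^-,\sigma^-)$ is a guess at the previous plan that is read from the current backlog.

## IV. Stability Analysis

**Theorem 1.** Let $g$ be as in Section III-B, with $g(x)\le\exp_\theta(x)$ for large $x$. Let $\gamma\ge0$ and $2\theta+\gamma<1$. On every network with constant channels, Algorithm 1 is $\gamma$-stable for all $\lambda\in\operatorname{int}\Lambda$. If $\theta<1/3$, it is throughput optimal, with finite mean delay.

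*Proof.* Give each state a type $\tau(q)$. It is $0$ if $q$ is balanced and $\sigma\ge\lambda$, it is $1$ if $q$ is not balanced, and it is $2$ otherwise.

For large $x$ we have $\|Q'\|\le C(T+Y)$. This follows from Lemma 3, or from the definition of $Y$ if the period is idle. Let $G$ be a fixed integer multiple of $g$ such that $Y\le T$ implies $\|Q'\|\le G(x)$. We claim that, for large $x$, one of the following holds:

- **(a)** $\tau(Q')<\tau(q)$ and $\|Q'\|\le G(x)$;
- **(b)** $\|Q'\|\le CY^2$.

If $Y>T$, then (b) holds. So let $Y\le T$.

*Type 0.* Here $\phi^f(\lambda^f)=0$ for all $f$, and Lemma 3 gives (b).

*Type 1.* Here $Q'^f_1=(\lambda^f+O(\xi))T$, and the other queues hold at most $x\le\xi T$ packets. Since all rates are positive, $Q'$ is balanced. Choose $\epsilon>0$ with $(1+2\epsilon)\lambda\in\Lambda$. For large $x$, the vector $((1+\epsilon)Q'^f_1/T)_f$ dominates $\lambda$ and lies in $(1-K\xi(\|Q'\|))\Lambda$. So $Q'$ has type 0, and (a) holds.

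*Type 2.* For large $x$ we have $\lambda\in(1-K\xi)\Lambda$. By the maximality of $\sigma$, some $f$ has $\sigma^f\ge\lambda^f$. Then $Q'^f_1\le Y+\mu$ by (2). If $Q'$ is not balanced, (a) holds. Otherwise $\|Q'\|/\log\|Q'\|\le Y+\mu$, which gives (b).

This proves the claim. Write $G^j$ for the $j$-fold composition of $G$, and consider the Lyapunov function
$$V(q)=2\sum_{j=0}^{\tau(q)}\exp_\gamma(G^j(x)).$$
Its height is at most $h(x)+2\theta+\gamma+o(1)$. In particular, $\mathbb E_qV(Q')$ is always finite. Fix $\beta\in(2\theta+\gamma,1)$.

In case (a), $V(Q')\le V(q)-2\exp_\gamma(x)$. In case (b), $V(Q')\le C+\exp_\beta(Y)$. Since $V(q)\ge2\exp_\gamma(x)$, Lemma 2 gives, for large $x$,
$$\mathbb E_qV(Q')\le V(q)-2\exp_\gamma(x)+o(x)\le V(q)-\exp_\gamma(x).$$
Foster's criterion gives $\gamma$-stability. If $\theta<1/3$, we may take $\gamma>\theta$ and apply (S2). ∎

Longer periods can be had in exchange for throughput.

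**Theorem 2.** Let $k\ge1$, $\theta>0$ and $\gamma\ge0$ satisfy
$$(k+1)\theta+k\gamma<k .$$
Let $0<\rho<1/k$ and $\theta'>\theta$. Every network with constant channels has a policy with $T\ge\exp_\theta(x)$ that is $\gamma$-stable for all arrivals with $\lambda\in\rho\Lambda$. Its period is a function of $q$, and is at most $\exp_{\theta'}(x)$ for large $x$.

*Proof.* Choose $\delta$ and $\beta$ with
$$\theta<k\delta<\theta',\qquad (k+1)\delta+\gamma<\beta<1 .$$
Choose $\rho'\in(\rho,1/k)$, and then $\eta>0$ with $\rho\Lambda+3\eta\mathbf 1\subset\rho'\Lambda$. By (3), there is a finite set of states, independent of the arrival laws, outside which
$$k\rho'\le1-K\xi,\quad \xi\ge\frac1{\log x},\quad \xi T\ge2x,\quad L_0<\dots<L_k,\quad \exp_\theta(x)\le T\le\exp_{\theta'}(x).$$
Use Algorithm 2 outside this set. Inside it, idle for $1+\lceil\exp_\theta(x)\rceil$ slots.

Fix $\lambda\in\rho\Lambda$. If $q$ uses the plan $(m,\sigma)$, define its *level* $\ell$ as the largest $i$ with $\sigma_i\not\ge\lambda$. It exists because $\sigma_0=0$. Since $\phi^f(\lambda^f)\le CL_\ell$, Lemma 3 gives
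$$\|Q'\|\le C(L_\ell+Y). \tag{4}$$

*Claim.* For large $x$, if $Y\le L_i$ for some $i\le\ell$, then $Q'$ has block $\psi_\ell(m)$ and level at most $i$.

To prove this, take $f$ with $\sigma_\ell^f<\lambda^f$. There are finitely many profiles, so the gap is at least a positive constant. By (2) and (4), $cL_\ell\le\|Q'\|\le CL_\ell$. The scale of $\|Q'\|$ is therefore $J\psi_\ell(m)+\operatorname{code}(\ell,\sigma)$. This gives the block, and shows that at the next review steps 1 and 2 recover $(m,\sigma)$ correctly.

Let $\hat\lambda$ be the estimate at that review, and let $\sigma'$ be the output of step 4. Fix $j$ with $i\le j<k$, and put $v=\hat\lambda\vee\sigma_j$. To the right of $\sigma_j^f$, the slope of $\phi^f$ is at least $L_j\ge Y$. So, for every $f$ and large $x$, (2) gives
$$\phi^f(v^f+\xi)\ge Q'^f_1+\xi Y\ge\phi^f(\lambda^f-2\xi),$$
$$\phi^f\big((\lambda^f\vee\sigma_j^f)+\eta\big)\ge\phi^f(\lambda^f)+\eta L_j\ge Q'^f_1=\phi^f(\hat\lambda^f).$$
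Hence $\lambda-3\xi\mathbf 1\le v\le\sigma_j+\lambda+\eta\mathbf 1$. Once $3\xi\le\eta$, it follows that
$$\lambda\le\sigma'_{j+1}\le\sigma_j+\lambda+3\eta\mathbf 1\in(j+1)\rho'\Lambda .$$
Thus $\sigma'_{i+1},\dots,\sigma'_k$ dominate $\lambda$, and step 5 does not reset them. The claim follows.

Let $\omega(m)$ be the largest value of $\exp_\gamma(y)$ over backlogs $y$ with block at most $m$. Put $W(m)=\sum_{j=0}^m\omega(j)$ and
$$V(q)=2\omega(m)+2W(\psi_\ell(m)),$$
with $V=1$ on the finite exceptional set. Then
$$h(V(q))\le h(x)+\ell\delta+\gamma+o(1). \tag{5}$$
In particular, $\mathbb E_qV(Q')$ is always finite. For large $x$ there are three cases.

*Case $Y\le L_0$.* By the claim, $Q'$ has block $m'=\psi_\ell(m)$ and level 0. Hence
$$V(Q')=2\omega(m')+2W(m'-1)=V(q)-2\omega(m).$$

*Case $L_{i-1}<Y\le L_i$, with $1\le i\le\ell$.* Here $h(Y)\ge h(x)+(i-1)\delta-o(1)$. The claim and (3)–(5) give
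$$h(V(Q'))\le h(x)+\ell\delta+i\delta+\gamma+o(1)\le h(Y)+(k+1)\delta+\gamma+o(1).$$

*Case $Y>L_\ell$.* By (4) and (5), $h(V(Q'))\le h(Y)+k\delta+\gamma+o(1)$.

In the last two cases $V(Q')\le\exp_\beta(Y)$. Since $V(q)\ge2\omega(m)\ge2\exp_\gamma(x)$, Lemma 2 gives
$$\mathbb E_qV(Q')\le V(q)-2\omega(m)+o(x)\le V(q)-\exp_\gamma(x)$$
for large $x$. Foster's criterion completes the proof. ∎

## V. Lower Bound

A *star* has one node sending $N$ single-hop flows to $N$ neighbours, with at most one packet sent in each slot. Its capacity region is $\{\lambda\ge0:\sum_j\lambda_j\le1\}$.

**Theorem 3.** Let $k\ge1$, $\theta>0$ and $\gamma\ge0$ satisfy
$$(k+1)\theta+k\gamma>k ,$$
and let $1/(k+1)<\rho<1$. There is a star and a finite family of positive rate vectors in $\rho\Lambda$ with the following property. Under Poisson arrivals, every policy with $T\ge\exp_\theta(x)$ fails to be $\gamma$-stable for some member of the family.

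The proof shows that a policy must keep serving links whose light load it has not reliably confirmed. Repeating this forces one plan to serve $k+1$ groups of links, which together need more than the whole capacity.

Take $N=(k+1)M$, with $M$ so large that $(M+2)/N<\rho$. Choose
$$a_0>a_1>\dots>a_k>1/N>b>0,\qquad (M+2)a_0+Nb<\rho .$$
For $0\le l\le k$ and a set $H$ of at most $M+2$ links, let $\lambda(l,H)$ equal $a_l$ on $H$ and $b$ elsewhere. These vectors form the family. Put $\delta=\max(0,1-\theta-\gamma)$, so that $k\delta<\theta$.

For the next two lemmas, assume that a policy with $T\ge\exp_\theta(x)$ is $\gamma$-stable for every $\lambda$ in the family, with stationary law $\pi_\lambda$. Constants may now depend on this policy.

Given a plan, let $s_j(u)$ be the number of its last $u$ slots that are assigned to link $j$. Define the *deficit* of link $j$ at rate $a$ by
$$d_j(a)=\max_{0\le u\le T}\,(au-s_j(u)).$$
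The number $p_0=\inf_{v\ge b}\mathbb P(\mathrm{Poisson}(v)\ge v)$ is positive, by the central limit theorem. Considering the arrivals in the final segment that attains the deficit gives
$$\mathbb P_\lambda\big(Q'_j\ge d_j(\lambda_j)\mid q,\text{ plan}\big)\ge p_0 . \tag{6}$$

**Lemma 4.** The laws $\pi_\lambda$ have a common infinite support $U$, which is closed under transitions. For every $\lambda$ in the family, $q\in U$ and link $j$,
$$\pi_\lambda(q)\ge e^{-C(1+\|q\|^2)},\qquad \mathbb E_{\pi_\lambda}\exp_\gamma(d_j(\lambda_j))\le C .$$

*Proof.* The set of possible transitions is the same for all positive Poisson rates. Write $Q'=R+A$, where $A$ is the vector of arrivals in the last slot and is independent of $R$. Every closed class then contains a translate of $\mathbb Z_+^N$. Any two such translates meet, so there is only one closed communicating class. It is the support of each $\pi_\lambda$.

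By Dickson's lemma, every subset of $\mathbb Z_+^N$ has finitely many minimal elements. Apply this to the support of the stationary law of $R$. Each $q\in U$ dominates one of these elements, say $r$, and
$$\pi_\lambda(q)\ge\mathbb P(R=r)\,\mathbb P(A=q-r).$$
This gives the first bound. The second follows from (6), stationarity and $\gamma$-stability. ∎

**Lemma 5.** Let $0\le l\le k$ and $\epsilon>0$. There are states $q\in U$ with arbitrarily large backlog at which, with probability at least $1/2$, the plan satisfies
$$d_j(a_l)\le\exp_{l\delta+\epsilon}(\|q\|)\quad\text{for all }j\le(l+1)M. \tag{7}$$

*Proof.* We use induction on $l$. For $l=0$, take $\lambda=\lambda(0,\{1,\dots,M\})$. If the assertion fails, (6) gives $\mathbb P_q(\|Q'\|\ge\|q\|^2)\ge p_0/2$ for all large $q\in U$. Hence, for all large $y$,
$$\pi_\lambda(\|Q\|\ge y^2)\ge\frac{p_0}{2}\,\pi_\lambda(\|Q\|\ge y)>0 .$$
Iterating gives $\mathbb E_{\pi_\lambda}\|Q\|=\infty$, which contradicts $\gamma$-stability.

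Now assume the assertion for some $l<k$. Take $\epsilon$ so small that $l\delta+\epsilon<\theta$. It suffices to prove the assertion for $l+1$ and $2\epsilon$. Let $q$ be a large state given by the induction hypothesis, and write
$$a=a_l,\quad a'=a_{l+1},\quad D=\exp_{l\delta+\epsilon}(x),$$
$$B=\{1,\dots,(l+1)M\},\quad B'=\{1,\dots,(l+2)M\}.$$
Then $D\ge x$, and $T/D\to\infty$ uniformly over plans as $x\to\infty$.

*Step 1: the plan can be made to fail.* Every plan gives some link at most $T/N$ slots. So there is a link $i$ and a set $\mathcal G$ of plans, of probability at least $1/(2N)$, which satisfy (7) and give $i$ at most $T/N$ slots. These plans give each link in $B$ at least $aT-D>T/N$ slots, so $i\notin B$.

Put $H=\{i\}\cup(B'\setminus B)$ and $\lambda=\lambda(l+1,H)$. With $c_0=(a'-1/N)/2$, define
$$\mathcal Z=\{z:\ \|z\|\ge c_0\exp_\theta(x),\ \ z_j\le3D\text{ for all }j\in B\}.$$
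Under $\lambda$ and any plan in $\mathcal G$, the law of large numbers gives $Q'_i\ge c_0T$ with probability tending to one. For $j\in B$, let $A_j(u)$ count the arrivals in the last $u$ slots. By (1) and (7),
$$Q'_j\le x+1+D+\max_u\,(A_j(u)-au).$$
Link $j$ has rate $b<a$, so the last term is bounded in probability, uniformly in $T$. Thus, for large $x$, every plan in $\mathcal G$ gives $\mathbb P_\lambda(Q'\in\mathcal Z)\ge1/2$.

*Step 2: a heavily loaded link in $B$ can go unnoticed.* For $j\in B'$, put $\lambda^{(j)}=\lambda(l+1,H\cup\{j\})$. We claim that, for large $x$, every plan in $\mathcal G$ and every $z\in\mathcal Z$,
$$\mathbb P_{\lambda^{(j)}}(Q'=z\mid q,\text{ plan})\ge e^{-D^2}\,\mathbb P_\lambda(Q'=z\mid q,\text{ plan}). \tag{8}$$
If $j\notin B$, the two rate vectors are equal. So let $j\in B$. Given the plan, the coordinates of $Q'$ are independent, and only the law of coordinate $j$ changes. It suffices to show that $Q'_j=z_j$ has probability at least $e^{-D^2}$ at rate $a'$.

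Put $u_0=\lceil2D/a\rceil$, which is less than $T$. Consider the following event for link $j$:

- the last slot has exactly $z_j$ arrivals;
- the $u_0$ slots before it have none;
- for every $u$, the $u$ slots before those have at most $au$ arrivals.

The three conditions are independent. The third has probability at least a positive constant, because $a'<a$. Since $z_j\le3D$, the event has probability at least $e^{-CD\log D}\ge e^{-D^2}$.

Let $\tilde A(u)$ count the arrivals in the $u$ slots preceding the last one. On this event $\tilde A(u)=0$ for $u\le u_0$, while for $u_0\le u<T$,
$$\tilde A(u)\le a(u-u_0)\le au-2D\le s_j(u)-x .$$
By Lindley's recursion, the queue left after the service of the last slot is
$$\max\Big\{q_j+\tilde A(T-1)-s_j(T),\ \max_{0\le u<T}\big(\tilde A(u)-s_j(u)\big)\Big\}=0 .$$
So $Q'_j=z_j$, and (8) follows.

*Step 3: the next plan must serve all of $B'$.* Let $\nu$ be the law of $Q'$ from $q$ under $\lambda$, conditioned on the plan being in $\mathcal G$ and on $Q'\in\mathcal Z$. The conditioning event has probability at least $1/(4N)$. Stationarity, (8) and Lemma 4 give, for every $j\in B'$,
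$$\pi_{\lambda^{(j)}}(z)\ge\pi_{\lambda^{(j)}}(q)\,\frac{e^{-D^2}}{4N}\,\nu(z)\ge e^{-CD^2}\nu(z).$$
Link $j$ has rate $a'$ under $\lambda^{(j)}$, and the law of the plan drawn at $z$ does not depend on the rates. The second bound of Lemma 4 therefore yields
$$\sum_z\nu(z)\,\mathbb E_z\sum_{j\in B'}\exp_\gamma(d_j(a'))\le e^{CD^2}.$$
By Markov's inequality, there is a state $z\in U\cap\mathcal Z$ at which, with probability at least $1/2$,
$$d_j(a')\le\exp_{-\gamma}(2e^{CD^2})\quad\text{for all }j\in B'.$$
The right side has height $h(x)+l\delta+\epsilon+1-\gamma+o(1)$. Since $h(\|z\|)\ge h(x)+\theta-o(1)$, this is at most $h(\|z\|)+(l+1)\delta+2\epsilon$ for large $x$. Also $\|z\|\to\infty$ as $x\to\infty$. This completes the induction. ∎

*Proof of Theorem 3.* Suppose that some policy is $\gamma$-stable for the whole family. Apply Lemma 5 with $l=k$ and $k\delta+\epsilon<\theta$. At arbitrarily large backlogs $x$, some plan gives each of the $N$ links at least $a_kT-\exp_{k\delta+\epsilon}(x)$ slots. There are only $T$ slots, so
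$$(Na_k-1)\,T\le N\exp_{k\delta+\epsilon}(x).$$
Since $Na_k>1$, this contradicts $T\ge\exp_\theta(x)$. ∎

We can now answer the question of Section II.

**Corollary 1.** For constant channels and every integer $k\ge1$,
$$\rho^*(\theta)=\frac1k\qquad\text{if}\qquad\frac{k-1}{2k-1}<\theta<\frac{k}{2k+1},$$
and $\rho^*(\theta)=0$ for $\theta\ge1/2$. If stability is replaced by $0$-stability, the fraction is $1/k$ for $\frac{k-1}{k}<\theta<\frac{k}{k+1}$, and zero for $\theta\ge1$.

*Proof.* If $\theta<k/(2k+1)$, apply Theorem 2 with $\theta<\theta'<\gamma$ and $\gamma$ close to $\theta$. By (S2), $\rho^*(\theta)\ge1/k$, with finite mean delay. If $\theta>k/(2k+1)$, apply Theorem 3 with $\gamma=\theta$. By (S1), $\rho^*(\theta)\le1/(k+1)$. These bounds, taken over all $k$, give the first assertion. For the second, take $\gamma=0$ in both theorems. ∎

At a jump point itself, we have shown only that the fraction lies between the two adjacent values. The failure in Theorem 3 concerns the stationary law at review instants, and does not assert that the queues grow linearly in time.

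## VI. Fading Channels

We now use the channel model of [1], with finitely many channel states. Once $T$ has been chosen, a state is drawn independently from a fixed law and lasts for the whole period. The schedule may depend on this state. The capacity region is defined as before, using the average of $\operatorname{conv}\mathcal S$ over the states.

QWDR aims to maximize $\sum_{f,r}w^f\,(q_r^f-q_{r+1}^f)^+S_r^f$, where the queue at a destination is zero. The weight $w^f$ is a logistic function of the backlog of flow $f$, and approaches a common limit $w_\infty>0$ exponentially fast. By *exact QWDR* we mean the policy that holds a maximizing service vector for the whole period, and serves only queues with a positive differential.

Part (a) below is the standard frame argument, as in [5], [14]. It is included to show that the linear growth in part (b) is the right order.

**Theorem 4.** In this fading model, the following hold.

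**(a)** If $g$ is positive integer valued and $g(x)=o(x)$, exact QWDR with $T=g(x)$ is throughput optimal on every network.

**(b)** Consider two single-hop links of unit rate, exactly one of which is usable in each period, each with probability $1/2$. Let both arrival rates be $(1-\epsilon)/2$, where $0<\epsilon<\kappa/16$ and $0<\kappa\le1$. Then no policy with $T\ge\kappa x$ is stable, even if it is designed for these rates.

*Proof.* (a) The product of $w_\infty-w^f$ and the backlog of flow $f$ is bounded. So the chosen vector maximizes $\sum_{f,r}(q_r^f-q_{r+1}^f)S_r^f$ up to an additive constant.

Each $Q'^f_r$ is at most $(q_r^f-TS_r^f)^+$ plus its input over the period. Square this inequality and sum over the queues. Then compare with a channel-dependent random service vector of mean $(\lambda^f+r\epsilon')$, which exists for small $\epsilon'>0$. With $|\cdot|$ the Euclidean norm, this gives
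$$\mathbb E_q|Q'|^2-|q|^2\le-2\epsilon'Tx+CT^2 .$$
The right side is at most $-T$ for large $x$, so Foster's criterion applies.

(b) Suppose the policy is stable, and let $q$ have its stationary law. Then $\mathbb E\|q\|\le\mathbb ET/\kappa<\infty$. Write
$$Q'=q+A-T\mathbf e+I,$$
where $A$ counts the arrivals, $\mathbf e$ is the unit vector of the usable link, and $I\ge0$ counts its unused slots. Stationarity gives $\mathbb E\|I\|=\epsilon\,\mathbb ET$.

Put $v=\frac T2(1,-1)$. Given $q$, $T$ and the channel, the mean of $q+A-T\mathbf e$ is $q\pm v-\frac{\epsilon T}{2}(1,1)$, and the two signs are equally likely. For $q\ne0$, the component of $v$ orthogonal to $q$ has length $T\|q\|/(2|q|)\ge T/2$. Reflecting $q-v$ in the line through $q$ and using the triangle inequality gives
$$\frac{|q+v|+|q-v|}{2}\ge\sqrt{|q|^2+T^2/4}\ge|q|+\frac{\kappa T}{9}.$$
The second inequality uses $|q|\le T/\kappa$ and $\kappa\le1$. Both also hold for $q=0$. By Jensen's inequality,
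$$\mathbb E|Q'|\ge\mathbb E|q|+\Big(\frac\kappa9-\frac{\epsilon}{\sqrt2}-\epsilon\Big)\mathbb ET .$$
The bracket is positive when $\epsilon<\kappa/16$. This contradicts stationarity. ∎

## VII. Conclusion

We have found how fast the period of a memoryless discrete review policy can grow with the backlog. When each channel state lasts for a whole period, the logarithm in exact QWDR can be replaced by any sublinear function, but in general not by a linear one. With constant channels, throughput optimality is possible for periods $\exp_\theta$ with $\theta<1/3$. The guaranteed fraction of the capacity region then falls to $1/2,1/3,1/4,\dots$ as $\theta$ passes $1/3,2/5,3/7,\dots$, and is zero from $\theta=1/2$ onwards.

The stable policies constructed here have finite mean delay, but are not designed to meet given delay targets. We leave open the values at the jump points, and the longest period that is compatible with a prescribed mean delay.
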